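# The Price of Switching Action Only on Failure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many learning automata change their action only after a failure. Examples are the Tsetlin, Krinsky and Krylov automata and the Probabilistically-Switch-Action-on-Failure automaton (PSAFA). We determine what this rule costs in non-stationary environments. There are $r$ actions and a known horizon of $T\ge r$ steps. The binary responses are arbitrary but fixed in advance, memory is unlimited, and regret is measured against the best single action. We prove that the minimax regret of switch-on-failure learners is $\Theta(r^{1/3}T^{2/3})$, whereas the best variable structure automata attain $\Theta(\sqrt{rT})$.

We then allow a switch after $k$ consecutive rewards with probability at most $\theta_k$, averaged over the learner's randomization. Whenever $\theta_k$ and $\min(1,k\theta_k)$ are nonincreasing, we find the minimax regret up to a factor $O(\log^5T)$. For $\theta_k=k^{-\gamma}$, the exponent of $T$ is $1/2$ if $\gamma\le1$, it is $\gamma/(1+\gamma)$ if $1\le\gamma\le2$, and it is $2/3$ if $\gamma\ge2$.

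# I. Introduction

A learning automaton (LA) repeatedly selects an action and is told only whether that action was rewarded or penalized. One of the oldest design principles for such a device is to keep an action that has just been rewarded. It appears in the rule of Robbins (1952), in play-the-winner trials (Zelen, 1969), and in the fixed structure stochastic automata (FSSA) of Tsetlin, Krinsky and Krylov (Tsetlin, 1962; Narendra & Thathachar, 2012). In stationary environments the principle has good support. For example, staying on a winner is Bayes-optimal for two independent Bernoulli actions (Berry, 1972). Variable structure stochastic automata (VSSA) do not follow it, since they sample a new action at every step.

Aggarwal, Liu and Levitin (n.d.) attribute the adaptability of VSSA to their ability to switch at any time. Their PSAFA therefore has a positive, depth-dependent switching probability in every state, although it still switches only on failure. They analyze it in stationary environments, with the stated aim of approaching the adaptability of VSSA in non-stationary ones. This raises two questions. Can any learner that switches only on failure match the best VSSA? If not, how readily must a learner abandon an action that keeps succeeding?

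We answer both questions for worst-case regret against the best single action, in environments whose responses are fixed in advance. The answer to the first is negative, however much memory is available. To guarantee an average regret of $\varepsilon$, the best switch-on-failure learner needs $\Theta(r/\varepsilon^3)$ steps. The best VSSA needs $\Theta(r/\varepsilon^2)$.

For the second question, we cap the probability of switching after $k$ consecutive rewards at $\theta_k$. One formula gives the minimax regret for all caps that satisfy a monotonicity condition. Some of its cases follow.

| Cap on switching after $k$ rewards | Minimax regret | Precision |
|---|---|---|
| $\theta_k=0$ (switch on failure) | $r^{1/3}T^{2/3}$ | constant factor |
| $\theta_k=1$ for $k<w$, then $0$ | $\sqrt{rT}+\min(T/w,\ r^{1/3}T^{2/3})$ | constant factor |
| $\theta_k=k^{-\gamma}$, $\gamma\ge2$ | $r^{1/3}T^{2/3}$ | constant factor |
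| $\theta_k=k^{-\gamma}$, $1\le\gamma\le2$ | $r^{1/(1+\gamma)}T^{\gamma/(1+\gamma)}$ | factor $O(\log^5T)$ |
| $\theta_k=k^{-\gamma}$, $0\le\gamma\le1$ | $\sqrt{rT}$ | factor $O(\log^5T)$ |

The closest earlier work concerns bandits in which every switch is charged (Dekel, Ding, Koren & Peres, 2014) or the total number of switches is limited (Altschuler & Talwar, 2018). Gan (2026) proved that a unit switching cost gives minimax regret $\Theta\big(r^{1/3}T^{2/3}/\log^{2/3}(2+T/r)\big)$. Our learners pay nothing for switching, and may switch after every failure. Even so, as $T/r$ grows, switching only on failure is worse by an unbounded factor than paying for every switch.

Our lower bound does not use the multiscale random walks of that literature. It hides the advantage of the best action at the end of a long run of rewards, where a reluctant switcher cannot compare two actions.

The upper bounds use three known tools:

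* blocking (Arora, Dekel & Tewari, 2012);
* mirror descent with the logarithmic barrier (Foster, Li, Lykouris, Sridharan & Tardos, 2016);
* resampling on failure to cancel correlation terms, which is the detour device of Gan (2026) and is related to the shrinking dartboard of Geulen, Vöcking and Winkler (2010).

The new ingredients are a recursive unbiased estimator that respects a cap of nearly $1/k$, and a companion procedure that earns back the variance of this estimator as reward.

Section II defines the model. Section III states and proves the main theorem. Section IV discusses its consequences and the questions that remain.

# II. Fundamental Concepts

Time runs over steps $t=1,\dots,T$, and $T\ge r\ge2$ throughout.

**Environment** is a table of vectors $\ell_t\in\{0,1\}^r$, fixed in advance. Action $i$ is penalized at step $t$ if $\ell_t(i)=1$ and rewarded otherwise. For an interval $J$ of steps, $L(J)=\sum_{t\in J}\ell_t$. We set $\ell_t=0$ for $t>T$. An environment with time-varying penalty probabilities $c_i(t)$ is a random table, and our upper bounds extend to it by averaging.

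**Learner** is a rule that selects the action $\alpha(t)$ from a random seed and the responses received so far. It may know $r$ and $T$, and its memory is unrestricted. Every FSSA and every VSSA is a learner. Its regret is

$$\mathbb E\sum_{t=1}^T\ell_t(\alpha(t))-\min_i\sum_{t=1}^T\ell_t(i).\tag{1}$$

**Persistence** is described by a *profile* $1\ge\theta_1\ge\theta_2\ge\dots\ge0$. The *streak* at step $t$ is the number of consecutive rewards received immediately before $t$. A learner is *$\theta$-persistent* if, whenever it is fed a fixed string of $t-1$ responses that gives streak $k\ge1$,

$$\Pr[\alpha(t)\ne\alpha(t-1)]\le\theta_k.\tag{2}$$

The probability is over the seed. Switching after a penalty is unrestricted. A learner that obeys the cap conditionally on its entire past also satisfies (2).

The *cutoff profile* with parameter $w\ge1$ has $\theta_k=1$ for $k<w$ and $\theta_k=0$ for $k\ge w$. The case $w=1$ defines the *switch-on-failure* learners, which are $\theta$-persistent for every $\theta$. A profile is *regular* if $\min(1,k\theta_k)$ is nonincreasing. Cutoff profiles and the profiles $k^{-\gamma}$, $\gamma\ge0$, are regular.

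We write $R_\theta$ for the infimum, over $\theta$-persistent learners, of the largest regret over all environments.

We use two published results.

* **(F1)** Every learner has regret at least $\sqrt{rT}/20$ in some environment (Auer, Cesa-Bianchi, Freund & Schapire, 2002, Theorem 5.1).
* **(F2)** In $N$ rounds with losses in $[0,1]$, the bandit algorithm INF has expected regret $O(\sqrt{rN})$ against each fixed action. This holds even if each loss vector depends on the earlier rounds (Audibert & Bubeck, 2010).

In its mirror descent form, INF computes the next action probabilities from the present probabilities, the action and the response (Bubeck & Cesa-Bianchi, 2012). It is therefore a VSSA.

# III. The Persistent Learning Automaton

With the convention $1/0=\infty$, define

$$\varphi(n)=r\min\Big(n^2,\frac1{\theta_n}\Big),\qquad \Psi_\theta=\sqrt{rT}+\min_{n\ge1}\Big\{\frac Tn+\varphi(n)\Big\}.\tag{3}$$

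The function $\varphi$ is nondecreasing.

**Theorem.** *There are absolute constants $c_1,c_2>0$ such that the following hold for all $T\ge r\ge2$.*

*(a) For every profile, $R_\theta\ge c_1\Psi_\theta$.*

*(b) For the cutoff profile with parameter $w$, $R_\theta=\Theta\big(\sqrt{rT}+\min(T/w,\ r^{1/3}T^{2/3})\big)$, with absolute constants. In particular, the minimax regret of switch-on-failure learners is $\Theta(r^{1/3}T^{2/3})$.*

*(c) For every regular profile, $R_\theta\le c_2\Psi_\theta\log^5T$.*

The power-law rows of the table follow by balancing the two terms in (3). For $\gamma\ge2$, the upper bound is that of part (b) with $w=1$. We prove part (a) in Section III.A, part (b) in Section III.B, and part (c) in Sections III.C–E.

## A. The Onset Environment

Fix integers $B,M\ge1$ with $4BM\le T$. Define a probability distribution $f$ on $\{B+1,\dots,3B\}$ by

$$f(B+j)=f(3B+1-j)=\frac{j^2}{Z},\quad 1\le j\le B,\qquad Z=2\sum_{j=1}^Bj^2\ge\frac{2B^3}{3}.\tag{4}$$

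The first $4BM$ steps form $M$ blocks of length $4B$. At all later steps every action is rewarded. We define random environments $\mathcal E_0,\mathcal E_1,\dots,\mathcal E_r$, in which the blocks are generated independently by these rules.

1) Draw an onset position $U$ from $f$.

2) Reward every action before position $U$, and penalize every action from position $U$ to the end of the block.

3) In $\mathcal E_u$ with $u\ge1$, change the response of action $u$ at position $U$ to a reward, with probability $1/2$.

Thus in $\mathcal E_u$ the action $u$ is best at every step. Let $P_u$ be the joint law of the seed and the received responses in $\mathcal E_u$, and let $\mathbb E_u$ denote expectation in that environment.

**Lemma 1.** *For every $\theta$-persistent learner, $\sum_{u=1}^r\mathrm{KL}(P_0\|P_u)\le M(28B^{-2}+2\theta_B)$.*

**Proof.** Condition on the seed and the responses in earlier blocks. Let $a_s$ be the action that the learner would select at position $s$ if all earlier responses in the present block were rewards. Put $x_s=\mathbf 1\{a_s=u\}$.

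The responses in the block are determined by the position of the first penalty. This position has law $f$ in $\mathcal E_0$. In $\mathcal E_u$ it has law

$$f_u(s)=f(s)(1-x_s/2)+f(s-1)x_{s-1}/2.$$

We use $\mathrm{KL}(f\|f_u)\le\sum_s(f(s)-f_u(s))^2/f_u(s)$. For $B<s\le3B$ we have $f_u(s)\ge f(s)/2$ and

$$2(f(s)-f_u(s))=f(s)(x_s-x_{s-1})+(f(s)-f(s-1))x_{s-1}.$$

The term of index $s$ is therefore at most

$$f(s)(x_s-x_{s-1})^2+x_{s-1}\frac{(f(s)-f(s-1))^2}{f(s)}.$$

If $f(s)=j^2/Z$, then $|f(s)-f(s-1)|\le3j/Z$, so the last fraction is at most $9/Z$. The only other term has index $3B+1$ and equals $x_{3B}/(2Z)$. Summing over $s$ and $u$ gives

$$\sum_{u=1}^r\mathrm{KL}(f\|f_u)\le\frac{28}{B^2}+2\sum_sf(s)\,\mathbf 1\{a_s\ne a_{s-1}\}.\tag{5}$$

In $\mathcal E_0$ all actions receive the same response, so the earlier responses are independent of the seed. The action $a_s$ is selected at streak $s-1\ge B$. Hence (2) gives $P_0[a_s\ne a_{s-1}]\le\theta_B$. Take expectations in (5) and apply the chain rule over the blocks. ∎

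**Proof of part (a).** Let $B$ be the least positive integer with $\varphi(B)\ge T/B$. The minimum in (3) is at most $4T/B$. To see this, take $n=B-1$ if $B\ge2$, and $n=1$ otherwise.

Put $M=\lfloor T/(240B)\rfloor$, and suppose first that $M\ge1$. Since $28B^{-2}+2\theta_B\le30r/\varphi(B)$, the sum in Lemma 1 is at most $r/8$.

Let $G_u$ be the sum over the blocks of $\sum_sf(s)\mathbf 1\{a_s=u\}$. It is a function of the seed and the responses, with $0\le G_u\le M$ and $\sum_uG_u=M$. Following the averaging argument of Auer et al. (2002), Pinsker's and Jensen's inequalities give

$$\frac1r\sum_u\mathbb E_uG_u\le\frac Mr+M\sqrt{\frac1{2r}\sum_u\mathrm{KL}(P_0\|P_u)}\le\frac{3M}4 .$$

In a block of $\mathcal E_u$, the learner receives one more penalty than $u$ if $a_U\ne u$ and rule 3 changes the response. Otherwise the two receive equally many. Its expected regret against $u$ is thus $(M-\mathbb E_uG_u)/2$. Some $u$, and then some table, gives regret at least $M/8$.

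Consequently $R_\theta\ge T/(1920B)-1/8$, and this also holds when $M=0$. Together with (F1), it proves part (a). ∎

## B. The Switch-on-Failure Learner

Our learners divide time into *epochs* of a length $n\le T$, as follows.

1) The first epoch begins at step 1.

2) After an epoch, the learner *waits*: it keeps its action up to and including the next penalized step.

3) The next epoch begins at the following step, if that step is at most $T$.

Every epoch begins at streak zero, so its first action may be chosen freely. There are at most $\lceil T/n\rceil$ epochs, and each wait costs at most one penalty.

**Proof of part (b).** Let INF select one action for each epoch $J$, and give it the loss vector $L(J)/n$. This vector is determined before the selection, and the learner observes the selected coordinate. Pad the run with zero vectors to $N=\lceil T/n\rceil\le2T/n$ rounds. The learner switches only on failure, and by (F2) its regret is at most

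$$N+O(n\sqrt{rN})=O(T/n+rn^2).\tag{6}$$

The choice $n=\lceil(T/r)^{1/3}\rceil$ gives $O(r^{1/3}T^{2/3})$.

Under a cutoff $w$, the learner may instead run INF step by step. Whenever the streak reaches $w$, it suspends INF and keeps its action through the next penalty. There are at most $T/w$ suspensions, each costing at most one penalty. The regret is $O(\sqrt{rT})+T/w$.

Conversely, the expression minimized in (3) is at least $T/w$ for $n<w$. For $n\ge w$ it equals $T/n+rn^2\ge r^{1/3}T^{2/3}$. Part (a) now gives the matching lower bound. ∎

## C. Estimation Under a Harmonic Cap

To improve on (6), a learner must compare actions within an epoch. The difficulty is that switching at failure times biases the distribution of the action in use. The estimator below avoids this bias. After a failure it waits for a switch that would have occurred anyway, and only then begins to switch faster.

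Put

$$h=\lceil\log_2T\rceil+1,\qquad C=4h^3,\qquad\lambda=1+\frac{3h^2}{C}.\tag{7}$$

Then $h\ge2$ and $\lambda^h\le e^{3/4}<3$. All intervals below have length at most $T$. The *depth* of an interval $J$ is $D=\lceil\log_2|J|\rceil\le h-1$.

Fix a probability vector $p$ with positive entries. To *draw* is to replace the current action by an independent sample from $p$. To *hold* is to keep the current action. Let $e_i$ be the $i$th unit vector, and define

$$q_i=\frac{p_i^2}{\sum_jp_j^2},\qquad\langle y,z\rangle=\sum_ip_i^2\,y_i\,(z_i-q\cdot z),\qquad\|z\|^2=\langle z,z\rangle.\tag{8}$$

This form is symmetric and positive semidefinite, and

$$\|z\|^2=\sum_ip_i^2(z_i-q\cdot z)^2\le\sum_ip_i^2z_i^2 .$$

The procedure **Estimate**$(J)$ plays during an interval $J$ of length $m$. It is entered with some current action, and it builds an output vector $\hat L(J)$, initially zero. Let $\rho=\min(1,C/m)$. To *probe* at step $t$ is to draw an action $I$, play it, and add $\ell_t(I)e_I/(\rho p_I)$ to the output.

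If $m\le C$, the procedure probes at every step. Otherwise it has three phases.

1) At each step, probe with probability $\rho$ and otherwise hold. This phase ends with the first penalized step, denoted $o$. If there is none, $o$ is the last step of $J$.

2) After $o$, hold, and toss a coin with success probability $\rho$ before each step. At the step $\tau$ of the first success, draw. If there is no success in $J$, put $\tau=\infty$.

3) Divide the $N$ steps of $J$ after $o$ into *windows*. The last $\lceil N/2\rceil$ steps form one window, and the preceding $\lfloor N/2\rfloor$ steps are divided in the same way. On every window $W$ whose first step is at least $\tau$, run Estimate$(W)$ and add $\hat L(W)/\pi_W$ to the output. Hold at all other steps.

Here $\pi_W=1-(1-\rho)^{d_W+1}$, where $d_W$ is the number of steps strictly between $o$ and $W$. Thus $\pi_W$ is the probability that $W$ is run, given phase 1.

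There are at most $h$ windows. Each satisfies $d_W\le|W|\le d_W+1$ and $|W|\le m/2$, so its depth is at most $D-1$. Put $a_W=|W|/m+1/C$. From $(1-\rho)^{-d}\ge1+\rho d$ we obtain

$$\frac1{\pi_W}\le1+\frac m{C|W|},\qquad\frac{|W|}{\pi_W}\le m\,a_W,\qquad\sum_Wa_W\le1+\frac hC.\tag{9}$$

**Lemma 2.**

*(i) For every entering action, $\hat L(J)\ge0$, $\ \mathbb E\hat L(J)=L(J)$, and $p\cdot\hat L(J)\le3m$.*

*(ii) If the entering action has law $p$, then so does the action at every step of $J$.*

*(iii) Suppose that the streak on entry is at most $m$. Whatever responses are given, at a step with streak $k\ge1$ the conditional probability of a draw, given the past, is at most $2C/k$.*

**Proof.** We prove (i) and (ii) by induction on the depth. Both are immediate when $m\le C$.

(i) Whether $t\le o$ is known before step $t$, and each such step adds a vector with conditional mean $\ell_t$. Given phase 1, each window contributes $L(W)$ in expectation. This proves unbiasedness.

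For the last assertion we show that $p\cdot\hat L(J)\le\lambda^Dm$. Phase 1 contains at most one penalty, so it contributes at most $m/C$. By (9), the windows contribute at most $\lambda^{D-1}m(1+h/C)$. The total is at most $\lambda^Dm$.

(ii) Consider a reference process that draws with probability $\rho$ at every step of $J$. Its action always has law $p$, since its drawing times are independent of its actions. Couple it with Estimate$(J)$ through the coin toss at $\tau$.

On $\{\tau>t\}$ the two actions at step $t$ agree. On $\{\tau\le t\}$, condition on the history just before the draw at $\tau$. The reference action at $t$ then has law $p$. So does the actual action, by the induction hypothesis applied to the successive windows. The two laws at step $t$ therefore coincide.

(iii) Step $o$ is penalized whenever a window exists, so a window is entered at streak at most $d_W\le|W|$. Hence in every call, on an interval $J'$ say, the streak stays at most $2|J'|$. At any step, a draw requires the success of one fresh coin belonging to a call in progress. Its probability is at most $C/|J'|\le2C/k$. ∎

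For an entering action of law $p$, define

$$v(J)=\frac{\mathbb E\|\hat L(J)-L(J)\|^2}{|J|},\qquad\delta(J)=\frac{\|L(J)\|^2}{|J|}.\tag{10}$$

Then $\mathbb E\|\hat L(J)\|^2=|J|(v(J)+\delta(J))$. For an empty interval both quantities are zero.

**Lemma 3.** *If $m\le C$, then $v(J)\le1$. Otherwise, with $S=\sum_{t\in J,\,t\le o}p\cdot\ell_t$,*

$$v(J)\le\mathbb E\Big[\frac SC+\sum_W\Big(a_Wv(W)+\frac hC\,\delta(W)\Big)\Big].\tag{11}$$

**Proof.** A step that probes with probability $\rho$ adds a vector with conditional mean $\ell_t$ and expected squared seminorm at most $p\cdot\ell_t/\rho$. Orthogonality of martingale increments gives the first claim.

For the second, let $\chi_W$ indicate that $W$ is run. The error $\hat L(J)-L(J)$ is the sum of the error of phase 1 and the two vectors

$$\sum_W\Big(\frac{\chi_W}{\pi_W}-1\Big)L(W),\qquad\sum_W\frac{\chi_W}{\pi_W}\big(\hat L(W)-L(W)\big).$$

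The first of these has mean zero given phase 1. Each term of the second has mean zero given phase 1, $\tau$, and the play before its window. Hence the three parts are orthogonal, as are the terms of the last sum.

Phase 1 contributes at most $\mathbb ES/\rho=m\,\mathbb ES/C$ to the second moment. By the Cauchy–Schwarz inequality and (9), the second part contributes at most

$$h\,\mathbb E\sum_W(\pi_W^{-1}-1)\|L(W)\|^2\le\frac{mh}C\,\mathbb E\sum_W\delta(W).$$

Given phase 1 and $\tau$, each window that is run is entered with an action of law $p$, by Lemma 2(ii). The third part thus contributes $\mathbb E\sum_W|W|v(W)/\pi_W\le m\,\mathbb E\sum_Wa_Wv(W)$. ∎

## D. Recovering the Variance

The quantities $v(J)$ and $\delta(J)$ can be large. We now show that whenever they are, the learner can do correspondingly better than playing from $p$.

The *saving* of a procedure on a possibly random set of steps is the expected sum, over these steps, of $p\cdot\ell_t-\ell_t(\alpha(t))$. Holding an action of law $p$ on a fixed interval has saving zero. By Lemma 2(ii), so does Estimate when entered with such an action.

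We need two simple procedures, both of which switch only on failure.

**Reset** holds through the next penalty, then draws, and then holds. On any interval and from any entering action, its saving is at least

$$\mathbb E\sum_{t\le o}p\cdot\ell_t-1\ \ge\ -1.\tag{12}$$

Here the sum runs from the start of the interval to its first penalized step $o$, or to its end if there is none.

**Shift**$(J)$ chooses $s$ uniformly in $J$ and holds its action $I$. If step $s$ is penalized, then with probability $p_I$ it replaces $I$ by a sample from $q$, which it then holds. This adapts the detour of Gan (2026) to the form (8). If $I$ has law $p$, then given $s$ the expected penalty at a step $t>s$ is $p\cdot\ell_t-\langle\ell_s,\ell_t\rangle$. Since $\|\ell_t\|^2\le1$, the saving is

$$\frac1{|J|}\sum_{s<t}\langle\ell_s,\ell_t\rangle=\frac{\|L(J)\|^2-\sum_t\|\ell_t\|^2}{2|J|}\ge\frac{\delta(J)-1}2.\tag{13}$$

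The procedure **Recover**$(J)$ holds throughout if $m=|J|\le C$. Otherwise it follows these rules.

1) Run phase 1 of Estimate$(J)$, discarding the output. If steps remain, draw at step $o+1$.

2) Form the windows and select at most one task. For each window $W$, select Recover$(W)$ with probability $a_W/\lambda$, and Shift$(W)$ with probability $2h/(C\lambda)$.

3) Hold until the selected window, perform the task, and apply Reset to the rest of $J$. If no task was selected, hold to the end of $J$.

By (7) and (9), the probabilities in rule 2 sum to at most 1. Recover switches after a reward only in phase 1 of one of its calls, and its windows are entered at streak at most $|W|$. The bound of Lemma 2(iii) therefore applies to its switches too.

**Lemma 4.** *If the entering action has law $p$, the saving $g(J)$ of Recover$(J)$ is at least $v(J)/3-2h$.*

**Proof.** We show by induction that $g(J)\ge\lambda^{-D}v(J)-(2D+1)$, which suffices by (7). If $m\le C$, then $g(J)=0$ and $v(J)\le1$.

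Otherwise, rule 1 saves at least $\mathbb ES-1$. Given phase 1 and the selected task, the action drawn at $o+1$ has law $p$. Holding it saves zero, and the task is entered with an action of law $p$. Reset saves at least $-1$. By (13),

$$g(J)\ge\mathbb E\Big[S+\sum_W\Big(\frac{a_W}\lambda\,g(W)+\frac{2h}{C\lambda}\cdot\frac{\delta(W)-1}2\Big)\Big]-2.$$

Insert $g(W)\ge\lambda^{-(D-1)}v(W)-(2D-1)$. The task probabilities sum to at most 1, so the subtracted constants total at most $(2D-1)+2$. By (11), the remaining terms are at least $\lambda^{-D}v(J)$. ∎

## E. The General Learner

The next lemma converts such savings into a regret bound.

**Lemma 5.** *Let $n\le T$ and $\eta>0$. Suppose that for every positive $p$ there is a procedure for an epoch $J$ of length $n$, beginning with a draw, whose output $\tilde L\ge0$ satisfies*

$$\mathbb E\tilde L=L(J),\qquad\eta\,p\cdot\tilde L\le\tfrac12,\qquad\text{saving}\ge\eta\,\mathbb E\|\tilde L\|^2-2h.\tag{14}$$

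*Then some learner that runs these procedures in the epochs of Section III.B has regret at most $r\ln T/\eta+1+(2h+1)\lceil T/n\rceil$.*

**Proof.** Let $\Delta(x,p)=\sum_i\big(x_i/p_i-1-\ln(x_i/p_i)\big)$. Start from the uniform vector. After each epoch, replace $p$ by the probability vector $p'$ that minimizes $\eta\,p'\cdot\tilde L+\Delta(p',p)$. For every positive probability vector $x$, the optimality condition gives

$$\eta\,(p'-x)\cdot\tilde L\le\Delta(x,p)-\Delta(x,p')-\Delta(p',p).$$

Put $y_i=\eta p_i(\tilde L_i-q\cdot\tilde L)$ and $z_i=p_i'/p_i$. Since $p_iq_j\le p_j$, we have $y_i\ge-\eta\,p\cdot\tilde L\ge-1/2$. Maximizing over each $z_i>0$ gives

$$\eta\,(p-p')\cdot\tilde L-\Delta(p',p)=\sum_i\big[(1-z_i)y_i-z_i+1+\ln z_i\big]\le\sum_i\big[y_i-\ln(1+y_i)\big]\le\eta^2\|\tilde L\|^2.$$

Add the two inequalities, take expectations given the earlier epochs, and use (14). The expected number of penalties in the epoch is then at most

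$$x\cdot L(J)+\frac{\Delta(x,p)-\mathbb E\,\Delta(x,p')}\eta+2h.$$

Let $x$ be the mixture of the best action, with weight $1-1/T$, and the uniform vector, with weight $1/T$. Its total penalty exceeds that of the best action by at most 1, and the initial value of $\Delta(x,p)$ is at most $r\ln T$. Sum over the epochs and add one penalty for each wait. ∎

This already handles a nearly harmonic cap, even when the cap is imposed conditionally on the entire past.

**Proposition.** *Some learner has regret $O(\sqrt{rT}\log T)$ and, at every streak $k\ge1$, switches with probability at most $8h^3/k$ given its entire past.*

**Proof.** In each epoch $J$, draw and then run Estimate$(J)$, Recover$(J)$ or Shift$(J)$, each with probability $1/3$. The output is $3\hat L(J)$ in the first case and zero otherwise. Its second moment is $3n(v(J)+\delta(J))$. By Lemma 4 and (13), the saving is at least $(v(J)+\delta(J))/9-2h$. With Lemma 2(i), this gives (14) for $\eta=1/(27n)$. Take $n=\lceil\sqrt{T/r}\rceil$ in Lemma 5. The cap follows from Lemma 2(iii). ∎

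For smaller caps, the learner must run Estimate and Recover on only a small part of each epoch. Let $n=bm$, and divide an epoch into $b$ *segments* of length $m$. The epoch begins with a draw of an action $I$. Three notions are defined from the responses that $I$ would receive.

* $\sigma_t$ is one plus the number of consecutive rewards of $I$ within the epoch immediately before $t$.
* A step is *open* if $I$ has no penalty earlier in the same segment.
* $J_j$ is the possibly empty interval of steps in segment $j$ that are not open.

The learner can compute these as long as it holds $I$. A nonempty $J_j$ begins right after a penalty of $I$. If the $i$th step of a segment is open, it has $\sigma_t\ge i$. Hence

$$\sum_{t\text{ open}}\frac1{\sigma_t}\le b(1+\ln m)\le bh.\tag{15}$$

Independently of $I$, the learner chooses one of the following modes. The output $\tilde L$ is zero unless specified.

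1) With probability $1/4$, hold $I$ except at no more than one open step, where step $t$ is chosen with probability $1/(bh\sigma_t)$. By (15), this can be done online by comparing a running sum with one uniform variable. At the chosen step, play a sample $I'$ from $p$, and then return to $I$ if the epoch continues. Output $4bh\sigma_t\,\ell_t(I')e_{I'}/p_{I'}$.

2) For each $j$, with probability $1/(8b)$, hold $I$ through the open steps of segment $j$. If $J_j$ is nonempty, draw, run Estimate$(J_j)$, and output $8b\hat L(J_j)$. Apply Reset to the steps after segment $j$.

3) For each $j$, with probability $1/(8b)$, act as in mode 2 with Recover$(J_j)$ in place of Estimate, and output zero.

4) For each $j$, with probability $1/(8b)$, do the same with Shift$(J_j)$.

5) With probability $1/4$, choose $s$ uniformly in the epoch. Hold $I$ before $s$, and apply Reset from $s$ on.

6) With the remaining probability $1/8$, hold $I$.

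**Lemma 6.** *This procedure satisfies (14) with $\eta=1/(96bhn)$. For every fixed response string, the resulting learner switches at streak $k\ge1$ with probability at most $C/(bk)$, and it never switches at a streak $k\ge n$.*

**Proof.** Given $I$, mode 1 contributes $\sum_{t\text{ open}}\ell_t$ to the mean output, and mode 2 contributes $\sum_jL(J_j)$. Thus $\tilde L$ is unbiased. Also $p\cdot\tilde L\le\max(4bhn,24bm)$, so $\eta\,p\cdot\tilde L\le1/2$.

With $t$ ranging over the epoch, put

$$X=\sum_t\mathbb E[\sigma_t]\;p\cdot\ell_t,\qquad Y=\mathbb E\sum_j\big(v(J_j)+\delta(J_j)\big).$$

The modes are mutually exclusive, so

$$\mathbb E\|\tilde L\|^2\le4bhX+8nY.\tag{16}$$

We next bound the savings. Mode 1 saves at least $-1$, and mode 6 saves zero.

In modes 2–4, the steps before segment $j$ save zero. Its open steps contain at most one penalty and save at least $-1$, as does the final Reset. Given $I$, the savings on $J_j$ in the three modes are at least $0$, $v(J_j)/3-2h$ and $(\delta(J_j)-1)/2$, respectively.

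In mode 5, a step $t$ enters the sum in (12) for exactly $\sigma_t$ values of $s$. This mode therefore saves at least $X/n-1$.

Weighting the modes by their probabilities and using $h\ge2$, we obtain

$$\text{saving}\ge\frac X{4n}+\frac Y{24b}-2h.\tag{17}$$

Now $4bh\eta\le1/(4n)$ and $8n\eta\le1/(24b)$, so (16) and (17) give (14).

Finally, fix a response string. It determines the epochs. A step $t$ with streak $k\ge1$ can have a switch only if it lies in an epoch, and then $k<n$. There are two sources of such a switch.

* Modes 2 and 3 select the segment containing $t$ with total probability $1/(4b)$. By Lemma 2(iii), they contribute at most $C/(2bk)$.
* Mode 1 switches at $t$ only if it chooses $t$ or $t-1$. The values of $\sigma$ computed for these steps are $k+1$ and $k$. This contributes at most $1/(2bhk)$.

The sum is at most $C/(bk)$. ∎

**Proof of part (c).** We claim that for every integer $1\le N\le T$,

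$$R_\theta=O(h^5)\,\big(T/N+rN+\varphi(N)\big).\tag{18}$$

If $\varphi(N)=rN^2$, this follows from (6). Otherwise $\varphi(N)=r/\theta_N$. Put $\kappa=\min(1,N\theta_N)>0$ and $b=\lceil C/\kappa\rceil$. Then

$$rNb\le2C\,rN/\kappa\le2C\big(rN+\varphi(N)\big).\tag{19}$$

If $N<b$, then (6) and (19) give (18).

If $N\ge b$, take $m=\lfloor N/b\rfloor$ and $n=bm\in[N/2,N]$. Regularity gives $\theta_k\ge\kappa/k\ge C/(bk)$ for all $k\le N$, so the learner of Lemma 6 is $\theta$-persistent. By Lemma 5 its regret is $O(h^2rNb+hT/N)$, and (19) again gives (18).

Let $n^*$ attain the minimum in (3), and apply (18) with $N=\min(n^*,\lceil\sqrt{T/r}\rceil)$. Then $T/N\le T/n^*+\sqrt{rT}$, $\ rN\le2\sqrt{rT}$ and $\varphi(N)\le\varphi(n^*)$. Hence $R_\theta=O(h^5\Psi_\theta)$. ∎

# IV. Conclusions and Future Work

Switching only on failure raises the minimax regret from $\sqrt{rT}$ to $r^{1/3}T^{2/3}$. No choice of depth, transition structure or switching probabilities allows a PSAFA to close this gap. The obstruction occurs in environments made of independent, identically distributed blocks, in which one action is best at every step. It does not affect the $\varepsilon$-optimality results of Aggarwal, Liu and Levitin, which concern constant penalty probabilities.

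The worst-case advantage of the best VSSA thus depends on their ability to switch after a success, and little of that ability is needed. Among the caps $k^{-\gamma}$, the rate $\sqrt{rT}$ is attainable up to logarithmic factors exactly when $\gamma\le1$. The advantage disappears entirely when $\gamma\ge2$.

Several questions remain.

* The factor $\log^5T$ in part (c) may be removable.
* For profiles that are not regular, we have not shown that the lower bound is tight.
* If the cap is imposed conditionally on the learner's entire past, parts (a) and (b) and the Proposition still hold. The learner of part (c) does not meet this stronger requirement, and the exact exponents under it for $1\le\gamma<2$ are open.
* Our learners use unrestricted memory. It would be useful to know how many states an FSSA needs to attain these rates.
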